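# An elementary proof that finite, primitive causal models of memoryful quantum sequences need no junk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can a causal generator of correlated quantum outputs do without an environment? Elliott recently proved that a stationary, memoryful quantum sequence with a finite-dimensional, primitive causal model has a junk-free isometric generator that minimises both memory entropy and memory dimension, and is unique up to memory basis and phase. We give a short proof of this theorem using only finite-dimensional algebra. Causality is an identity between quadratic polynomials, and unique factorisation then decouples the junk from the outputs. A single limit expresses products of memory operators through the supports of the emitted states, and this yields existence, uniqueness and minimality together. The proof needs no infinite chains, matrix product state theorems or entropy inequalities. It also shows that every finite-dimensional, primitive causal model of such a sequence is the minimal model running beside an independent generator of junk.

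## I. Introduction

A machine that emits correlated quantum systems must carry something in memory from one emission to the next, and it may also discard something into its environment. Can discarding help it to remember less?

The question belongs to computational mechanics [1, 2], which measures the structure in a process by the least memory needed to generate it causally. Quantum memories can lower this cost even when the outputs are classical [3]. Elliott [4] extended the framework to sequences of quantum outputs, called *quantum space series*. He calls a model causal if its discarded junk reveals nothing further about future outputs once past outputs have been sharply measured. His main theorem concerns stationary, memoryful series that have a finite-dimensional, primitive causal model. For these, an essentially unique model without junk minimises both the entropy and the dimension of the memory.

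The only earlier proof we know is that of Ref. [4]. It first decouples junk from outputs by a Bloch-sphere argument. It then passes to the infinite chain, and uses the purity and canonical form of matrix product states [5, 6] to obtain a junk-free generator. Two separate arguments bound the entropy and the dimension, and uniqueness is imported from Guţă and Kiukas [7].

We keep Elliott's plan of decoupling the junk first, and obtain this step from the irreducibility of one quadratic polynomial. All the remaining steps are then derived from one lemma, which says that the supports of the emitted states determine how memory operators multiply. If the supports factorise, so does the model. If two models have the same supports, they are equivalent. Minimality follows immediately from these two statements.

The ingredients of this lemma have precedents. The boundary-to-block map that we use, and the fact that it is asymptotically isometric after normalisation, are due to Fannes, Nachtergaele and Werner [8]; the same overlaps are computed in Ref. [7]. Uniqueness of a primitive isometric generator is a known result [7, 9], which we reprove along the way. Compression to the support of a state appears in the operator-algebraic treatment of Ref. [10], and the idea of deducing uniqueness from an isomorphism of bond algebras appears in Ref. [11]. Recent work on neighbouring questions gives memory bounds for quantum processes with inputs [12, 13], and equivalence theorems for mixed-state generators whose final memory is accessible [14].

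Section II fixes the definitions, and Sec. III states the theorem and two further results. Section IV gives two examples, and Sec. V compares the proofs. Appendix A contains the complete proof of the theorem. Appendix B, which the theorem does not need, extends minimality to non-causal models.

## II. Framework

We use the definitions of Ref. [4]. Hilbert spaces are finite-dimensional unless stated otherwise, and $\mathcal L(\mathsf H)$ denotes the operators on $\mathsf H$.

A stationary quantum space series is a consistent, translation-invariant family of states $\rho_{0:N}$ on $N$ copies of an output space $\mathsf X$. It is *memoryful* if $\rho_{0:N}\neq\rho_0^{\otimes N}$ for some $N$.

A *model* consists of a memory $\mathsf M$, a junk space $\mathsf J$, an isometry
$$W:\mathsf M\to\mathsf M\otimes\mathsf X\otimes\mathsf J,$$
and a memory state $\sigma$ fixed by the channel $\Phi(\tau):=\mathrm{Tr}_{\mathsf{XJ}}(W\tau W^\dagger)$. Iterating $W$ gives isometries $W_N:\mathsf M\to\mathsf M\otimes(\mathsf X\otimes\mathsf J)^{\otimes N}$. Models are always taken to be faithful, meaning that the output marginal of $W_N\sigma W_N^\dagger$ is $\rho_{0:N}$. A model is *junk-free* if $\mathsf J=\mathbb C$. It is *primitive* if $\sigma$ has full rank and $\Phi^n(\tau)\to\sigma$ for all states $\tau$. In the Heisenberg picture, this convergence reads
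$$(\Phi^\dagger)^n(a)\to\mathrm{Tr}(\sigma a)\,I\qquad\text{for all }a\in\mathcal L(\mathsf M).\tag{1}$$

**Definition 1.** Start a model in $\sigma$. Let $\mathsf P$ and $\mathsf E$ be the outputs and the junk of the first $N$ timesteps, and let $\mathsf F$ be the next $L$ outputs. The model is *causal* if, for all $N$ and $L$, every possible outcome of every sharp (rank-one projective) measurement on $\mathsf P$ leaves $\mathsf E$ and $\mathsf F$ in a product state.

In particular, junk-free models are causal.

**Definition 2.** The complexities $C_q$ and $D_q$ of a series are the infima of the von Neumann entropy $S(\sigma)$ and of $\log_2\mathrm{rank}(\sigma)$, respectively, over its primitive causal models.

The proof of the theorem uses three textbook facts.

- **(F1)** An irreducible real polynomial in several variables that divides a product divides one of the factors.
- **(F2)** A unital $*$-subalgebra of $\mathcal L(\mathsf M)$ with trivial centre equals $\mathcal L(\mathsf K)\otimes I$ for some factorisation $\mathsf M=\mathsf K\otimes\mathsf K'$, and its commutant is $I\otimes\mathcal L(\mathsf K')$. A $*$-isomorphism between full matrix algebras is conjugation by a unitary.
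- **(F3)** A unital completely positive map has a Choi matrix of rank one if and only if it is $V^\dagger(\cdot)V$ for an isometry $V$, and it then fixes $V$ up to a phase. This rank is multiplicative under tensor products of maps [15].

## III. Minimal Causal Models

### A. Structural Complexity

**Theorem 1** (Elliott [4]). *Suppose that a stationary, memoryful quantum space series has a finite-dimensional, primitive causal model. Then it has a primitive junk-free model, given by an isometry*
$$V|j\rangle=\sum_{xk}a_{xkj}|k\rangle|x\rangle,$$
*that attains both $C_q$ and $D_q$. Every finite-dimensional, primitive junk-free model of the series equals $V$ up to a unitary change of memory basis and a global phase. There is a unitary $U$ with $U|j\rangle|0\rangle=V|j\rangle$ for all $j$.*

The proof is in Appendix A. The idea is to pull each observable on the future emissions back to an operator on the present memory. In a causal model, the pull-backs of output observables commute with those of junk observables, and together they generate all memory operators. The memory therefore splits into two subsystems, one producing the outputs and the other the junk. The first is the minimal model.

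This splitting describes all causal models in the class.

**Corollary 1.** *A finite-dimensional, primitive model of a stationary, memoryful series is causal if and only if $\mathsf M=\mathsf K\otimes\mathsf K'$ and $W=V\otimes V'$, for isometries $V:\mathsf K\to\mathsf K\otimes\mathsf X$ and $V':\mathsf K'\to\mathsf K'\otimes\mathsf J$.*

*Proof.* Necessity is the existence step of Appendix A. That step also shows that a primitive model of the form $V\otimes V'$ has a product steady state. Its junk is then independent of all its outputs, so it is causal. ∎

### B. Beyond Causal Models

Reference [4] also shows that dropping causality does not lower either memory cost among stationary finite-memory models. We recover this in the following form, proved in Appendix B.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $\sigma_V$ be the steady state of $V$. Let $\tau$ be the stationary memory state of any model of the same series, which need not be causal or primitive and may have countably infinite dimension. Then $\sigma_V$ majorises $\tau$. In particular, $S(\tau)\geq C_q$ and $\log_2\mathrm{rank}(\tau)\geq D_q$.*

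## IV. Examples

### A. Cluster chain with a scrambled memory

Let $V|j\rangle=2^{-1/2}\sum_{x}(-1)^{xj}|x\rangle|x\rangle$ act on a qubit. Its memory channel sends every state to $I/2$ in two steps, so it is primitive. Use one copy to produce outputs and a second to produce junk, and hide the division with a two-qubit unitary $R$:
$$W=(R\otimes I)(V\otimes V)R^\dagger .$$
The output Pauli operators $Z_0$, $X_0Z_1$ and $Z_0X_1Z_2$ pull back to $R(X\otimes I)R^\dagger$, $R(Z\otimes I)R^\dagger$ and $I$, respectively. Thus $\langle Z_0\rangle=0$ while $\langle Z_0X_1Z_2\rangle=1$, and the series is memoryful. The first two pull-backs identify the memory qubit that must be kept, and $C_q=D_q=1$.

### B. Classical perturbed coin

Let $P(x|j)$ equal $p$ if the bits $x$ and $j$ agree and $1-p$ otherwise, where $0<p<1$. The primitive model $W|j\rangle=\sum_x\sqrt{P(x|j)}\,|x\rangle|x\rangle|j,x\rangle$ generates a classical Markov chain. Its states $\rho_{0:N}$ have rank $2^N$, whereas a junk-free model gives rank at most $(\dim\mathsf M)^2$. Hence it has no finite-dimensional junk-free model.

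Measuring $\mathsf P$ in the computational basis always leaves $\mathsf E$ and $\mathsf F$ independent. For $p\neq1/2$, measuring one output in the conjugate basis does not, so the model is not causal. For $p=1/2$, the model is causal but the series is memoryless. The theorem therefore fails if causality is required in only one basis, or if memoryless series are admitted.

## V. Discussion

For stationary, memoryful series with finite-dimensional, primitive causal models, the minimal generator is a tensor factor of every such model. Extracting this factor directly is what shortens the proof, as the following comparison shows.

| Step | Reference [4] | Present proof |
|---|---|---|
| Decoupling the junk | Local filtering, Bloch-sphere analysis, patching over subspaces | An irreducible quadratic divides a product (Lemma 1) |
| Junk-free generator | Purity of the infinite chain, passage to a tensor factor, canonical form [5, 6] | Lemma 2 with product supports |
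| Uniqueness | Cited from Ref. [7] | Lemma 2 with equal supports |
| Minimal entropy | Data processing, Araki–Lieb, half-chain mutual information | The steady state is a product |
| Minimal dimension | Purification and Schmidt rank on the infinite chain | The steady state is a product |

Primitivity drives the limit in Lemma 2. It would be natural to ask what replaces this limit, and the resulting splitting, for periodic models.

## Appendix A: Proof of Theorem 1

We establish two lemmas and then deduce the theorem.

**Lemma 1.** *In a causal model of a stationary, memoryful series, the outputs $\mathsf P$ and junk $\mathsf E$ of the first $N$ timesteps satisfy $\rho_{\mathsf{PE}}=\rho_{\mathsf P}\otimes\rho_{\mathsf E}$ for all large $N$.*

*Proof.* Let $\mathsf F$ be the single output following $\mathsf P$. In the shortest block with $\rho_{0:L}\neq\rho_0^{\otimes L}$, the last output is correlated with its predecessors. By stationarity, $\rho_{\mathsf{PF}}$ is therefore not a product for any large $N$.

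For a Hermitian operator $Y$ on $\mathsf{EF}$ and any vector $v\in\mathsf P$, put
$$q_Y(v):=\mathrm{Tr}\big[\rho_{\mathsf{PEF}}\,(|v\rangle\langle v|\otimes Y)\big].$$
This is a real quadratic form in the real and imaginary parts of $v$. Every unit vector belongs to a sharp measurement, so for Hermitian $O$ on $\mathsf F$ and $Q$ on $\mathsf E$, causality gives the polynomial identity
$$q_I\,q_{OQ}=q_O\,q_Q .$$
(Both sides vanish where $q_I(v)=0$.) The zero set of $q_I$ is $\ker\rho_{\mathsf P}$, a proper complex subspace, which contains no real hyperplane. Thus $q_I$ has no linear factor and is irreducible. By (F1) and comparison of degrees, $q_O$ or $q_Q$ is a constant multiple of $q_I$.

An operator is determined by its quadratic form, so $q_O=c\,q_I$ means $\mathrm{Tr}_{\mathsf F}(\rho_{\mathsf{PF}}O)=c\,\rho_{\mathsf P}$, where necessarily $c=\mathrm{Tr}(\rho_{\mathsf F}O)$. If this held for every $O$, then $\rho_{\mathsf{PF}}$ would be a product. Fix an $O$ for which it fails. Then $q_Q$ is a multiple of $q_I$ for every $Q$, and by the same reasoning $\rho_{\mathsf{PE}}$ is a product. ∎

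Call an operator $Y$ *local* if it acts on the outputs and junk of the first $L$ timesteps for some $L$, and extend it by the identity to later timesteps. Its pull-back to the memory is
$$\mathcal E(Y):=W_L^\dagger(I\otimes Y)W_L .$$
This does not depend on $L$, because $W$ is an isometry. The map $\mathcal E$ is linear, unital and preserves adjoints. Write $Y_0\otimes Y$ for a one-step operator $Y_0$ followed by $Y$ delayed by one timestep. Then
$$\mathcal E(Y_0\otimes Y)=W^\dagger\big(\mathcal E(Y)\otimes Y_0\big)W.\tag{A1}$$
Finally, let $\Pi_N$ project onto the support of the joint state of the outputs and junk of the first $N$ timesteps.

**Lemma 2.** *In a finite-dimensional, primitive model, $\mathcal E$ maps the local operators onto $\mathcal L(\mathsf M)$. Moreover, for all local $Y_1,Y_2,Y_3$, in operator norm,*
$$\big\|\mathcal E(Y_1)\mathcal E(Y_2)-\mathcal E(Y_3)\big\|=\lim_{N\to\infty}\big\|\Pi_N(Y_1\Pi_NY_2-Y_3)\Pi_N\big\|.\tag{A2}$$

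*Proof.* Diagonalise $\sigma=\sum_k\lambda_k|k\rangle\langle k|$. Define $G_N:\mathsf M\otimes\mathsf M\to(\mathsf X\otimes\mathsf J)^{\otimes N}$ by fixing the initial and final memory:
$$G_N|j,k\rangle:=(\langle k|\otimes I)W_N|j\rangle .$$
The emitted state is $G_N(\sigma\otimes I)G_N^\dagger$. As $\sigma$ has full rank, $\Pi_N$ projects onto the range of $G_N$. If $Y$ acts on the first $L\leq N$ timesteps, then
$$\langle j',k'|G_N^\dagger YG_N|j,k\rangle=\langle j'|W_L^\dagger\Big[(\Phi^\dagger)^{N-L}\big(|k'\rangle\langle k|\big)\otimes Y\Big]W_L|j\rangle .$$
Setting $k'=k$ and summing gives the first of the following relations, and Eq. (1) gives the second:
$$\mathrm{Tr}_2\big(G_N^\dagger YG_N\big)=\mathcal E(Y),\qquad G_N^\dagger YG_N\to\mathcal E(Y)\otimes\sigma .\tag{A3}$$

In particular $G_N^\dagger G_N\to I\otimes\sigma$, so $G_N$ is injective for large $N$. For such an $N$, every operator on $\mathsf M\otimes\mathsf M$ equals $G_N^\dagger YG_N$ for some $Y$ on $N$ timesteps. Taking the partial trace shows that $\mathcal E$ is onto.

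For large $N$, the isometry $T_N:=G_N(G_N^\dagger G_N)^{-1/2}$ satisfies $T_NT_N^\dagger=\Pi_N$, and Eq. (A3) gives $T_N^\dagger YT_N\to\mathcal E(Y)\otimes I$. Therefore
$$T_N^\dagger(Y_1\Pi_NY_2-Y_3)T_N\to\big[\mathcal E(Y_1)\mathcal E(Y_2)-\mathcal E(Y_3)\big]\otimes I .$$
Since $T_N(\cdot)T_N^\dagger$ preserves norms, Eq. (A2) follows. ∎

*Proof of Theorem 1.*

**Existence.** Take any primitive causal model $W$. Let $O$ range over local operators on the outputs alone, and $Q$ over local operators on the junk alone. For large $N$, Lemma 1 makes $\Pi_N$ the tensor product of an output projector and a junk projector. Hence
$$\Pi_NO\Pi_NQ\Pi_N=\Pi_NOQ\Pi_N=\Pi_NQ\Pi_NO\Pi_N,$$
and Eq. (A2) gives
$$\mathcal E(O)\mathcal E(Q)=\mathcal E(OQ)=\mathcal E(Q)\mathcal E(O).\tag{A4}$$

So the linear spaces $\mathcal A:=\{\mathcal E(O)\}$ and $\mathcal B:=\{\mathcal E(Q)\}$ commute. Both contain $I$ and are closed under adjoints. Their products span $\mathcal L(\mathsf M)$, because the $OQ$ span the local operators and $\mathcal E$ is onto. A central element of the algebra generated by $\mathcal A$ commutes with both spaces, and so is a scalar. By (F2), $\mathsf M=\mathsf K\otimes\mathsf K'$ with
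$$\mathcal A\subseteq\mathcal L(\mathsf K)\otimes I,\qquad\mathcal B\subseteq I\otimes\mathcal L(\mathsf K').$$
Both inclusions are equalities, since $\dim\mathcal A\cdot\dim\mathcal B\geq\dim\mathcal L(\mathsf M)$.

Now let $a=\mathcal E(O)$ and $b=\mathcal E(Q)$, and let $O_0$ and $Q_0$ act on the output and the junk of one timestep. By Eqs. (A1) and (A4),
$$\begin{aligned}W^\dagger(ab\otimes O_0Q_0)W&=\mathcal E(O_0Q_0\otimes OQ)\\&=\mathcal E(O_0\otimes O)\,\mathcal E(Q_0\otimes Q)\\&=\big[W^\dagger(a\otimes O_0)W\big]\big[W^\dagger(b\otimes Q_0)W\big].\end{aligned}$$
The first bracket lies in $\mathcal A$ and the second in $\mathcal B$. Thus $W^\dagger(\cdot)W$ is the tensor product of its restrictions $\mathcal L(\mathsf K\otimes\mathsf X)\to\mathcal L(\mathsf K)$ and $\mathcal L(\mathsf K'\otimes\mathsf J)\to\mathcal L(\mathsf K')$, which are unital and completely positive. By (F3), both have Choi rank one, and so, after absorbing a phase,
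$$W=V\otimes V'$$
for isometries $V:\mathsf K\to\mathsf K\otimes\mathsf X$ and $V':\mathsf K'\to\mathsf K'\otimes\mathsf J$.

The memory channel factorises accordingly, so $\Phi_V^n(\tau)\otimes\Phi_{V'}^n(\tau')\to\sigma$ for all states $\tau,\tau'$. Each factor therefore converges to the corresponding marginal of $\sigma$, which is stationary and of full rank, and
$$\sigma=\sigma_V\otimes\sigma_{V'}.\tag{A5}$$
The outputs are produced by $V$ alone. Hence $V$ is a primitive junk-free model of the series.

**Uniqueness.** Let $V$ and $\tilde V$ be primitive junk-free models of the series, with pull-backs $\mathcal E$ and $\tilde{\mathcal E}$. For both, $\Pi_N$ projects onto the support of $\rho_{0:N}$. By Eq. (A2),
$$\mathcal E(Y_1)\mathcal E(Y_2)=\mathcal E(Y_3)\iff\tilde{\mathcal E}(Y_1)\tilde{\mathcal E}(Y_2)=\tilde{\mathcal E}(Y_3).$$
Taking $Y_1=0$ shows that $\mathcal E$ and $\tilde{\mathcal E}$ have the same kernel. Both are onto, so $\mathcal E(Y)\mapsto\tilde{\mathcal E}(Y)$ is a linear bijection between the two memory algebras. It preserves adjoints, and by the displayed equivalence it preserves products. By (F2), a unitary identification of the two memories makes $\mathcal E=\tilde{\mathcal E}$. Equation (A1) then gives $V^\dagger(\cdot)V=\tilde V^\dagger(\cdot)\tilde V$, so $V$ and $\tilde V$ differ by a phase, by (F3).

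**Minimality.** By Eq. (A5), every primitive causal model has a steady state $\sigma_V\otimes\sigma_{V'}$, and by uniqueness the spectrum of $\sigma_V$ is the same for all of them. Entropy and log-rank are non-negative and additive over tensor products, so they are at least those of $\sigma_V$. As $V$ is itself primitive and causal, it attains both $C_q$ and $D_q$.

Finally, $\{|j\rangle|0\rangle\}$ and $\{V|j\rangle\}$ are orthonormal families of equal size in $\mathsf K\otimes\mathsf X$. Completing each to an orthonormal basis defines $U$. ∎

## Appendix B: Proof of Proposition 1

The argument is a finite-block version of the purification argument by which Ref. [4] bounds the memory dimension.

Form $G_N$ and $T_N$ for the model $V$, write $\sigma_V=\sum_l\lambda_l|l\rangle\langle l|$, and put $|\psi\rangle:=\sum_l\sqrt{\lambda_l}\,|l,l\rangle$. Inserting a memory basis between two blocks, and using Eq. (A3), we have
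$$G_{2N}|j,k\rangle=\sum_lG_N|j,l\rangle\otimes G_N|l,k\rangle,\qquad T_N^\dagger G_N=(G_N^\dagger G_N)^{1/2}\to I\otimes\sigma_V^{1/2}.$$
Since $\rho_{0:2N}=G_{2N}(\sigma_V\otimes I)G_{2N}^\dagger$, it follows that
$$(T_N\otimes T_N)^\dagger\rho_{0:2N}(T_N\otimes T_N)\to\sigma_V\otimes|\psi\rangle\langle\psi|\otimes\sigma_V .$$
The map $T_N^\dagger(\cdot)T_N$ preserves the trace on the support of $\rho_{0:N}$, and so extends from there to a channel. Discarding the two outer factors, we obtain channels acting separately on two adjacent blocks, whose outputs $\mathsf A$ and $\mathsf B$ have a joint state tending to $|\psi\rangle$.

Now generate the two blocks with the other model. Between the blocks, its memory is in the state $\tau$. Generating the second block and extracting $\mathsf B$ is a channel on this memory, which we dilate to an isometry into $\mathsf B\otimes\mathsf R$. The resulting state $\omega_{\mathsf{ABR}}$ depends on $N$. Its marginal $\omega_{\mathsf{BR}}$ has the same non-zero spectrum as $\tau$, and $\langle\psi|\omega_{\mathsf{AB}}|\psi\rangle\to1$.

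The gentle measurement lemma [16] states that $\|\omega-\Lambda\omega\Lambda\|_1\leq\sqrt{8\epsilon}$ for any state $\omega$ and projector $\Lambda$ with $\mathrm{Tr}(\Lambda\omega)\geq1-\epsilon$. Applying it with $\Lambda=|\psi\rangle\langle\psi|\otimes I$ and tracing out $\mathsf A$ gives
$$\|\omega_{\mathsf{BR}}-\sigma_V\otimes\chi_N\|_1\to0,$$
where $\chi_N:=\langle\psi|\omega_{\mathsf{ABR}}|\psi\rangle$ is a positive operator on $\mathsf R$ of trace at most one.

Let $s_m$ denote the sum of the $m$ largest eigenvalues. It is 1-Lipschitz in trace norm, and $s_m(\sigma_V\otimes\chi_N)\leq s_m(\sigma_V)\,\mathrm{Tr}\chi_N$. Letting $N\to\infty$ gives $s_m(\tau)\leq s_m(\sigma_V)$ for every $m$, which is the claimed majorisation. The rank bound is immediate, and the entropy bound follows from Schur concavity [17]. ∎
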